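# Upgrading a Cycle Under Diameter and Budget Constraints Is NP-Complete

Claude

*Autonomous unpublished manuscript*

Given a network with a length function $l$ and a cost function $c$, the *diameter lowering problem* asks for reals $0\le x(e)\le l(e)$ such that $\sum_e c(e)x(e)\le B$ and the diameter under the lengths $l-x$ is at most $D$. Chepoi, Noltemeier, and Vaxès solved it on trees in quadratic time. We show that, unless P = NP, no polynomial algorithm extends to trees with one additional edge. The problem is NP-complete on cycles, even with two cost values. On unicyclic networks it is NP-complete with unit costs, and strongly NP-complete with unit lengths. We complement these bounds with three algorithms: on cycles, a polynomial one for unit costs and a pseudopolynomial one for integer data; on unicyclic networks, a fully polynomial approximation scheme for the least diameter within the budget.

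**Keywords:** network upgrade; diameter; cycles; unicyclic graphs; NP-completeness

## 1. DIAMETER LOWERING IN NETWORKS WITH ONE CYCLE

Let $G=(V,E)$ be a connected graph with positive rational lengths $l(e)$ and costs $c(e)$. A *lowering* is a function $x$ with $0\le x\le l$, and its *cost* is $\sum_e c(e)x(e)$. Let $d_y$ be the distance under a length function $y$, and let $D_y$ be the largest distance between two vertices. For a set or path $A$ of edges, $y(A)$ is the sum of $y$ over $A$. We study the following problems from [3].

PROBLEM DLP: Given $D$, find a cheapest lowering $x$ that is *feasible*, that is, has $D_{l-x}\le D$.

PROBLEM DLP\*: Given $B$, minimize $D_{l-x}$ over the lowerings of cost at most $B$.

Their common *decision version* asks whether some feasible lowering costs at most $B$. It belongs to NP: after guessing a shortest path for each pair of vertices, one is left with a linear program. The *eccentricity lowering problem* ELP is defined like DLP, but bounds only the distances from one given vertex.

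Chepoi, Noltemeier, and Vaxès [3] proved that DLP, DLP\*, and ELP can be solved on trees in $O(|V|^2)$ time. They observed that a proof from [4] makes these problems NP-hard in general networks; see also [9]. With 0/1 reductions, diameter lowering is hard already on trees [4]. Two related continuous problems, the inverse eccentric vertex problem [7] and the inverse 1-center problem [6], are polynomial on cycles, and the first is NP-complete on cacti. We know of no earlier hardness result for continuous diameter lowering with a bounded number of cycles.

Call $G$ *unicyclic* if it has exactly one cycle. On such a network ELP is solvable in $O(|V|^3)$ time, by applying [3] to every spanning tree. Since [3] reduces the diameter problems to eccentricity problems, one might expect DLP to remain tractable too. We obtain the following classification of the decision version instead.

| | Cycles | Unicyclic networks |
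|---|---|---|
| Integer data | NP-complete, pseudopolynomial | strongly NP-complete |
| Unit lengths, integer $D$ | polynomial | strongly NP-complete |
| Unit costs | polynomial | NP-complete |

We do not settle the unicyclic case in which lengths and costs are both unit.

The closest construction we know is due to Bernstein et al. [2]. They prove that a 0/1 contraction problem with lower bounds on distances is hard on cycles, by forcing the two halves of a cycle to stay balanced. Here the variables are continuous and shortening an edge never violates a distance constraint, so the discrete choices must themselves be created by the metric. We also use Wojtczak's encoding of combinatorial choices by sums of small fractions [8].

Section 2 proves hardness on cycles. Sections 3 and 4 treat unicyclic networks with unit lengths and with unit costs, respectively. Section 5 presents the algorithms.

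## 2. HARDNESS ON CYCLES

All reductions start from the NP-complete problem EXACT COVER BY 3-SETS [5]. Given triples $S_1,\dots,S_n\subseteq\{1,\dots,3k\}$, with $n\ge3$, it asks for an *exact cover*: a set $I$ such that the triples $S_i$, $i\in I$, partition $\{1,\dots,3k\}$.

Let $\pi_1,\dots,\pi_{3k}$ be the first $3k$ primes larger than $n$, indexed cyclically. By Chebyshev's estimate, they are polynomially bounded. Set
$$a_i=3+\sum_{j\in S_i}\Big(\frac1{\pi_j}-\frac1{\pi_{j+1}}\Big),\qquad b_i=\sum_{j\in S_i}\frac1{\pi_j},\qquad b=\sum_{j=1}^{3k}\frac1{\pi_j}.$$
Then $2<a_i<4$, and $a_i$ has a polynomially bounded numerator and denominator. The next lemma adapts the argument of [8].

**Lemma 1.** *For $I\subseteq\{1,\dots,n\}$, the following are equivalent: (i) $I$ is an exact cover; (ii) $\sum_{i\in I}a_i=3k$; (iii) $2(\sum_{i\in I}b_i-b)$ is an integer.*

**Proof.** Let $n_j$ count the triples $S_i$, $i\in I$, that contain $j$. Then
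$$\sum_{i\in I}a_i=3|I|+\sum_j\frac{n_j-n_{j-1}}{\pi_j},\qquad \sum_{i\in I}b_i-b=\sum_j\frac{n_j-1}{\pi_j}.$$
Thus (i) implies (ii) and (iii). If $2\sum_j z_j/\pi_j$ is an integer for integers $|z_j|\le n$, then each $\pi_j$ divides $z_j$, so all $z_j$ vanish. Hence (iii) gives $n_j=1$ for all $j$. Likewise, (ii) implies that all $n_j$ are equal and $|I|=k$, whence $n_j=1$. ■

The idea of the reduction is as follows. On a cycle of length $2D+2$, the diameter is at most $D$ exactly when the antipode of each vertex is at distance at least 1 from all vertices. A dense row of vertices with two holes therefore forces an antipode to choose between the holes.

Take a circle of length $2\Lambda$. A vertex $v$ has an *abscissa* $t(v)\in(0,\Lambda)$. It is either *upper*, and placed at position $t(v)$, or *lower*, and placed at position $\Lambda+t(v)$. Consecutive vertices are joined by edges, whose lengths are measured on the circle. An edge is upper (lower) if both its ends are.

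For a lowering $x$, let $X$ be its sum over the cycle. For an upper vertex $u$ and a lower vertex $v$, let $A(u,v)$ be the arc from $u$ to $v$ in the positive direction. Define the *shift*
$$\delta(u,v)=x(A(u,v))-X/2 .$$
Comparing the two arcs between $u$ and $v$ gives
$$d_{l-x}(u,v)=\Lambda-X/2-|t(v)-t(u)-\delta(u,v)|. \tag{1}$$
We always have $|\delta|\le X/2$. Moving $v$ forward across a lower edge $e$ adds $x(e)$ to the shift. Moving $u$ forward across an upper edge $e$ subtracts $x(e)$.

Our cycles depend on a positive even integer $\rho$ and an integer $H\ge0$. Their vertices are grouped into *stations*, each containing upper and lower vertices. The stations occupy successive intervals of abscissas. We leave a space of $W=2H+\rho+1$ between consecutive intervals and at both ends of $(0,\Lambda)$. This determines $\Lambda$, and we set
$$D=\Lambda-\rho/2-1 .$$

**Lemma 2.** *If $X=\rho$, then any two vertices of the cycle are at distance at most $D-2H$, except possibly an upper and a lower vertex of the same station.*

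**Proof.** Two upper, or two lower, vertices are at distance at most $\Lambda-2W$. By (1), an upper and a lower vertex of different stations are at distance at most $D+1-(W-\rho/2)$. Both bounds are at most $D-2H$. ■

A *comb* is a station with one upper vertex, the *probe*, and several lower vertices, the *teeth*. We use the combs $Z$ and $Z(a)$, $2\le a<4$. Relative to the probe, their teeth have the abscissas
$$Z:\ \{\pm1,\dots,\pm\rho\},\qquad Z(a):\ \{-\rho,\dots,-1\}\cup\{1,a-1\}\cup\{a+1,\dots,a+\rho\}.$$

**Lemma 3.** *(a) If some station is a copy of $Z$, then every feasible lowering has $X\ge\rho$.*

*(b) Suppose that $X=\rho$ and that no edge between the teeth of a comb is lowered. Let $\delta$ be the common shift between its probe and its teeth. All teeth are within distance $D$ of the probe if and only if $\delta=0$ in the case of $Z$, and $\delta\in\{0,a\}$ in the case of $Z(a)$.*

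**Proof.** (a) Suppose that $X<\rho$, and let $u$ be the probe of $Z$. As $v$ runs through the teeth, $t(v)-t(u)-\delta(u,v)$ goes from a negative to a positive value in steps of at most 2. At some tooth its absolute value is at most 1. Then (1) gives $d_{l-x}(u,v)\ge\Lambda-X/2-1>D$.

(b) By (1), the condition says that $\delta$ differs by at least 1 from the relative abscissa of every tooth. The stated values satisfy this, and no other value in $[-\rho,\rho]$ does. ■

**Proposition 1.** *For every fixed rational $\gamma>1$, the decision version is NP-complete on cycles with costs in $\{1,\gamma\}$.*

**Proof.** Take $H=0$, $\rho=B=6k$, and the stations
$$Z,\ Z(a_1),\ Z,\ Z(a_2),\ \dots,\ Z,\ Z(a_n),\ Z .$$
Let $e_i$ be the lower edge entering $Z(a_i)$, and let $e_i'$ be the upper edge leaving it. These edges have cost 1, and all others have cost $\gamma$.

Let $x$ be feasible and of cost at most $B$. Lemma 3(a) implies that $X=\rho$ and that only the edges $e_i,e_i'$ are lowered. By Lemma 3(b), the shift is zero in every copy of $Z$. Consequently, the shift in $Z(a_i)$ equals both $x(e_i)$ and $x(e_i')$, and it is 0 or $a_i$. Let $I$ be the set of indices for which it is $a_i$. Then $2\sum_{i\in I}a_i=X=6k$, so $I$ is an exact cover.

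Conversely, given an exact cover $I$, lower $e_i$ and $e_i'$ by $a_i<W$ for each $i\in I$. The cost is $X=\rho$. Half of the reduction is on upper edges, so the shift in the first station is zero. The later shifts are then as required by Lemma 3(b). Together with Lemma 2, this proves feasibility. ■

**Corollary.** *For a fixed connected graph $\Gamma$, DLP on the subdivisions of $\Gamma$ is polynomial if $\Gamma$ is a tree and NP-hard otherwise.*

**Proof.** The first case is [3]. Otherwise, let $uv$ be an edge on a cycle of $\Gamma$. Give the edges of $\Gamma-uv$ cost $\gamma$ and total length 1, and let $d$ be the resulting distance from $u$ to $v$. In the preceding construction, replace the segment $[0,d]$ of the circle by $\Gamma-uv$.

The distances between old vertices are unchanged. Each new vertex is within $\Lambda-W+1\le D$ of every vertex. Shortening the route through the inserted part still costs at least $\gamma$ per unit. Hence the two instances are equivalent. ■

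## 3. UNICYCLIC NETWORKS WITH UNIT LENGTHS

Clearing the denominators of the $a_i$ in Proposition 1 may produce exponentially large lengths. We avoid this by a station with pendant edges that multiplies a shift by a prescribed fraction, although all its lengths are small integers.

Let $p,q,M$ be positive integers, and put $s=2p+2q$. The *lever* $Y(p,q)$ has vertices $v_0,\dots,v_s$, lower for even indices and upper for odd ones. Put $g_0=g_s=0$, and $g_j=M$ for $0<j<s$. The abscissas satisfy
$$t(v_{j+1})-t(v_j)=g_j+g_{j+1}+1 .$$
Each $v_j$ with $0<j<s$ carries a pendant edge of length $2M$. The upper edge $v_{2p-1}v_{2p+1}$ is the *pivot*.

**Proposition 2.** *The decision version is NP-complete on unicyclic networks with unit lengths and maximum degree three, even if the costs, $B$, and $D$ are polynomially bounded integers.*

**Proof.** We first allow polynomially bounded integer lengths. Write $a_i-1=p_i/q_i$ in lowest terms, and set
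$$\rho=12k,\qquad M=\max\{\rho,4p_1,\dots,4p_n\},\qquad H=2M .$$
The first station is $Z$. It is followed, for $i=1,\dots,n$, by the three stations $Z(2)$, $Y(p_i,q_i)$, $Z$.

For each $i$, three edges are called *soft*: the lower edge $e_i$ entering $Z(2)$, the pivot $e_i'$, and the lower edge $e_i''$ leaving the lever. Let $E_0$ be the set of the other edges of the cycle. Let $P$ be $M$ times the number of pendant edges. Pendant edges have cost 1, soft edges have cost $P$, and the edges of $E_0$ have cost $2P$. The budget is $B=P(\rho+1)$. All data are polynomially bounded integers.

Given a lowering and a lever, let $h_j$ be the new length of the pendant edge at $v_j$, with $h_0=h_s=0$. Put $\eta_j=h_j-g_j$. The cost of the lowering is
$$B+P(X-\rho)+P\,x(E_0)-\sum\eta_j, \tag{2}$$
where the sum extends over all levers.

Let $\delta_j$ be the shift between $v_j$ and $v_{j+1}$. If $X\le2\rho$, then $|\delta_j|\le M$. By (1), the constraint $h_j+d_{l-x}(v_j,v_{j+1})+h_{j+1}\le D$ is then equivalent to
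$$\eta_j+\eta_{j+1}\le(-1)^j\delta_j+(X-\rho)/2 . \tag{3}$$

**Fact.** *A feasible lowering of cost at most $B$ has $X=\rho$ and $x(E_0)=0$, and satisfies all inequalities (3) with equality.*

Indeed, the budget and Lemma 3(a) give $\rho\le X\le\rho+1$. For even $j$, we have $\delta_j-\delta_{j+1}=-x(v_jv_{j+2})\le0$. Summing (3) over one lever therefore gives
$$2\sum_j\eta_j\le s(X-\rho)/2 . \tag{4}$$
The values of $s$ over all levers add up to at most $P$. Hence (2) is at least $B+\frac34P(X-\rho)+P\,x(E_0)$, which forces $X=\rho$ and $x(E_0)=0$. Now (2) and (4) force $\sum_j\eta_j=0$ in each lever. Thus none of the summed inequalities is strict, and the fact follows.

Consider the $i$th lever under such a lowering. Its first $2p_i$ shifts have a common value $\delta$, and its last $2q_i$ shifts have the value $\delta'=\delta-x(e_i')$. Lemma 3(b), applied to the surrounding combs, gives $x(e_i)=\delta\in\{0,2\}$ and $x(e_i'')=-\delta'$. The alternating sum of the equalities (3) reads
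$$0=\eta_0-\eta_s=2p_i\delta+2q_i\delta' .$$
Consequently,
$$x(e_i)=\delta,\qquad x(e_i')=a_i\delta,\qquad x(e_i'')=(a_i-1)\delta . \tag{5}$$
Let $I$ be the set of levers with $\delta=2$. Then $12k=X=4\sum_{i\in I}a_i$, so $I$ is an exact cover.

Conversely, let $I$ be an exact cover. Lower the soft edges according to (5), with $\delta=2$ for $i\in I$ and $\delta=0$ otherwise. This is possible, since the soft edges are longer than 8. Then $X=\rho$, and half of the reduction is on upper edges. Thus the shift is zero in the first station, and all combs satisfy Lemma 3(b).

In each lever, put $\eta_{j+1}=(-1)^j(\delta_0+\dots+\delta_j)$. Then $\eta_s=0$ and $|\eta_j|\le4p_i\le M$, so these values define a lowering of the pendant edges. All inequalities (3) are equalities. Their sum gives $\sum_j\eta_j=0$, so the cost is $B$.

By Lemma 2, it remains to check pairs $v_j,v_{j'}$ of one lever with $j'-j\ge3$ odd. Their abscissas differ by at least $g_j+g_{j'}+4M+3$, and their shift has absolute value at most $M$. Since $h_j+h_{j'}\le g_j+g_{j'}+2M$, formula (1) gives $h_j+d_{l-x}(v_j,v_{j'})+h_{j'}\le D$. Thus the lowering is feasible.

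Finally, we pass to unit lengths. Let $G=(V,E)$ be the network just constructed, and let $N$ be its largest edge length. Let $Q$ be the set of its vertices of degree at most two. Under any lengths, the diameter of $G$ is attained by two vertices of $Q$. Attach to each vertex of $Q$ a new edge of length $N$ and cost $c(E)$. Subdivide every edge into unit edges of the same cost, and replace $D$ by $D+2N$.

Every new vertex is within $N$ of a vertex of $G$. Hence a feasible lowering of $G$, spread evenly over the subdivided edges, remains feasible.

Conversely, consider a feasible lowering of the new network that removes a total length $\varepsilon$ from the attached paths. It induces a lowering of $G$ with diameter at most $D+\varepsilon$, whose cost is smaller by $\varepsilon c(E)$. Shorten each edge of $G$ by a further $\varepsilon$, or to zero if it is shorter than $\varepsilon$. This costs at most $\varepsilon c(E)$. Every path either loses at least $\varepsilon$ or gets length zero, so the diameter becomes at most $D$. ■

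## 4. UNICYCLIC NETWORKS WITH UNIT COSTS

With unit costs, an edge cannot be protected by its price. Instead, each pendant edge will reserve an interval of the cycle, and these intervals will fit so tightly that only discrete changes are possible.

Let $(r_j)_{j\in\mathbb Z}$ be positive numbers with an odd period $m\ge3$. The network $G(r)$ has vertices $v_j$, indexed modulo $m$, and edges $v_{j-1}v_{j+1}$ of length $r_{j-1}+2r_j+r_{j+1}$. These edges form a single cycle. In addition, each $v_j$ carries a pendant edge of length $r_j$.

Define $t_0=0$ and $t_{j+1}=t_j+r_j+r_{j+1}$, and put $\Lambda=t_m$. The cycle has length $2\Lambda$. Moreover, *the diameter of $G(r)$ is at most $\Lambda$*. Indeed, two distinct vertices of the cycle can be written $v_j,v_{j'}$ with $j'-j$ even and $0<j'-j<m$. They are joined by an arc of length
$$t_{j'}-t_j=\Lambda-(t_{j+m}-t_{j'})\le\Lambda-r_j-r_{j'} .$$

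**Proposition 3.** *The decision version is NP-complete with unit costs on cycles having one pendant edge at each vertex.*

**Proof.** Set $B=8(k+b)$ and $\beta=\lceil B\rceil$. One period of $r$ consists, for $i=1,\dots,n$, of a *block* of four terms $1+b_i$ followed by a *run* of $2\beta+3$ terms 1. If necessary, lengthen the last run by one to make $m$ odd. Take $G(r)$ with $D=\Lambda-B/2$.

Let $I$ be an exact cover. For each $i\in I$, number the $i$th block $1,2,3,4$, and contract $v_1v_3$ and $v_2v_4$ fully. The total cost is $8\sum_{i\in I}(1+b_i)=B$. Apart from duplicated pendant edges, the result is $G(r')$, where $r'$ has two terms fewer in each chosen block. Its diameter is at most $\Lambda-4\sum_{i\in I}(1+b_i)=D$.

Conversely, let $x$ be feasible and of cost at most $B$. As before, $X$ is its sum over the cycle. Let $L=2\Lambda-X$, and let $h_j$ be the new pendant lengths. Since $m$ is odd, there are numbers $z_j$ with
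$$z_0=0,\qquad z_{j+2}-z_j=(l-x)(v_jv_{j+2}),\qquad z_{j+m}=z_j+L/2 .$$
On the lowered cycle, $v_j$ has position $z_j+jL/2$ modulo $L$. Let $j,j'$ have opposite parity, with $|j-j'|<m$. Then $d_{l-x}(v_j,v_{j'})\ge L/2-|z_j-z_{j'}|$, and feasibility yields
$$|z_j-z_{j'}|\ge h_j+h_{j'}+(B-X)/2 . \tag{6}$$

The difference $t_j-z_j$ is nondecreasing on each parity class and grows by $X/2$ when $j$ grows by $m$. Hence, for $j,j'$ as above, $z_{j'}-z_j$ differs from $t_{j'}-t_j$ by at most $B/2$. In particular, $z_{j'}>z_j$ if $j'-j\ge\beta$. It follows that for every $j$ there is an index $i$ with
$$i\equiv j\pmod 2,\qquad |i-j|\le\beta,\qquad z_{i-1}\le z_j\le z_{i+1}.$$
We then say that $j$ *faces* $i$.

**Claim 1.** *We have $X=B$, so no pendant edge is lowered.*

Take a middle index $j$ of a run. It faces an index $i$ with $i-1,i,i+1$ in that run. Thus $|z_j-z_{j'}|\le2$ for some $j'\in\{i-1,i+1\}$. By (6), the pendant edges at $v_j$ and $v_{j'}$ together lose at least $(B-X)/2$. There are at least three runs, while the total pendant reduction is at most $B-X$. This proves the claim.

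Now (6) reads $|z_j-z_{j'}|\ge r_j+r_{j'}$. Since $z_{i+1}-z_{i-1}\le r_{i-1}+2r_i+r_{i+1}$, an index $j$ can face $i$ only if $r_j\le r_i$. If $j$ faces $i$ and $r_j=r_i$, then
$$z_j-z_{i-1}=r_{i-1}+r_j,\qquad z_{i+1}-z_j=r_j+r_{i+1}. \tag{7}$$

**Claim 2.** *Number a block $1,2,3,4$, and let $R$ be its common value. Then $z_5-z_0$ equals $t_5-t_0$ or $t_5-t_0-4R$.*

An index of the block can face only indices of the same block. Thus 1 and 3 face indices in $\{1,3\}$, and 2 and 4 face indices in $\{2,4\}$. This gives $z_1<z_2$ and $z_3<z_4$, so 1 faces 1 and 4 faces 4. By (7),
$$z_1-z_0=z_5-z_4=1+R,\qquad z_2-z_1=z_4-z_3=2R . \tag{8}$$
Applying (7) to $j=3$ gives $z_3-z_1\in\{0,4R\}$. As $t_5-t_0=2+8R$, the claim follows.

**Claim 3.** *If $\alpha$ and $\omega$ are the first and last indices of a run, then $z_\omega-z_\alpha$ is an even integer.*

We have $z_\alpha\le z_\omega$, since $\omega-\alpha\ge\beta$. Among the indices $j$ of the run with $z_j\le z_\omega$ and $z_j-z_\alpha\in2\mathbb Z$, choose one with $z_j$ largest. Let $j$ face $i$, so that $z_{i-1}<z_j<z_{i+1}$.

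By (8), $z_{\alpha-1}<z_\alpha$ and $z_\omega<z_{\omega+1}$. Monotonicity on the parity classes therefore gives $\alpha\le i\le\omega$. Hence (7) applies, and $z_{i+1}=z_j+1+r_{i+1}$.

If $i=\omega$, comparison with (8) gives $z_j=z_\omega$. Otherwise $z_{i+1}=z_j+2$, which exceeds $z_\omega$ by the choice of $j$. One of $j,i+1$ has parity opposite to $\omega$, so (6) excludes $z_j<z_\omega<z_j+2$. Again $z_j=z_\omega$, proving the claim.

Let $I$ be the set of blocks for which the second alternative of Claim 2 holds. Summing over one period, we obtain
$$4(k+b)=B/2=\Lambda-L/2\equiv4\sum_{i\in I}(1+b_i)\pmod 2 .$$
By Lemma 1(iii), $I$ is an exact cover. ■

## 5. ALGORITHMS AND THE LIMITS OF THE HARDNESS RESULTS

We now show that the pendant edges in Propositions 2 and 3 are needed, unless P = NP, and that the least diameter can still be approximated.

For any $y:E\to\mathbb R_{\ge0}$, the lowering $\max\{0,l-y\}$ achieves diameter at most $D_y$. Denote its cost by $\kappa(y)$. Call $y$ *even* if all its values are even integers.

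**Lemma 4.** *Let $G$ be unicyclic and let $D\ge0$ be an integer. In time polynomial in $D$ and the input size, one can find a feasible lowering whose cost is at most $\kappa(y)$ for every even $y$ with $D_y\le D$.*

**Proof.** We compute several feasible lowerings and return the cheapest. First apply [3] to every spanning tree. This handles each $y$ for which some spanning tree has diameter at most $D$.

Consider any other $y$. Let $v_0,\dots,v_m=v_0$ be the cycle, and let $0=z_0\le\dots\le z_m=L$ be the positions of its vertices under $y$. Let $T_i$ be the tree hanging at $v_i$, and let $h_i$ be its height.

We have $L>0$, since otherwise any edge of the cycle could be deleted. An edge longer than $D$ could also be deleted, so $L\le mD$. Finally, all $h_i\le D/2$, since otherwise a shortest-path tree from $v_i$ would have diameter at most $D$. With $d$ denoting the distance on the circle $\mathbb Z_L$, we thus have
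$$h_i+d(z_i,z_j)+h_j\le D\quad\text{for all } i,j,\text{ including } i=j. \tag{9}$$

Put $\varphi(t)=\max_i\,(h_i-d(t,z_i))$. This function takes integer values in $[-L/2,D]$. By (9) and the triangle inequality,
$$|\varphi(t+1)-\varphi(t)|\le1,\qquad \varphi(z_i)\ge h_i,\qquad \varphi(t)+\varphi(t+L/2)\le D-L/2 . \tag{10}$$
Conversely, (10) for any function $\varphi$ implies (9), and hence feasibility, because $\varphi(z_j)\le\varphi(z_i+L/2)+L/2-d(z_i,z_j)$.

We optimize over (10) for each even $L$ with $0<L\le mD$. Let $\kappa_i(f)$ be the least cost of lowering the height of $T_i$ to at most $f\ge0$; this is an instance of ELP. Form an acyclic digraph on the states $(t,i,z,f)$. Such a state records that $v_i$ is the last vertex placed, that $z_i=z\le t$, and that $\varphi(t)=f$. There are two kinds of arcs:

- An *advance* leads at no cost to $(t+1,i,z,f')$, where $|f'-f|\le1$.
- A *placement*, allowed if $f\ge0$, leads to $(t,i+1,t,f)$. It costs $\kappa_{i+1}(f)+c(e)\max\{0,l(e)-(t-z)\}$, where $e=v_iv_{i+1}$.

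Paths from $(0,0,0,f_0)$ to $(L,m,L,f_0)$ describe the solutions of the first two conditions in (10). To impose the third, guess $f_0$ and a state of the path with $t=L/2$, and trace the two halves together. A joint state is a pair of states at $t$ and $t+L/2$ whose last coordinates sum to at most $D-L/2$. Advances are simultaneous, and placements are separate. For each guess, this is a shortest-path problem of polynomial size. ■

**Proposition 4.** *On unicyclic networks, for every $\varepsilon>0$, one can find a lowering of cost at most $B$ whose diameter is at most $1+\varepsilon$ times the optimum of DLP\*. The time is polynomial in $1/\varepsilon$ and the input size.*

**Proof.** Let $D^*$ be the optimum, and let $D_0$ be the best value obtained by applying [3] to the spanning trees. Considering a shortest-path tree gives $D^*\le D_0\le2D^*$, so we may assume $D_0>0$. Scale the lengths and the budget so that $D_0=4|V|/\varepsilon$.

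Round the optimal lowered lengths up to even integers. The resulting $y$ has $\kappa(y)\le B$ and $D_y\le D^*+2|V|\le(1+\varepsilon)D^*$. Apply Lemma 4 to the integers $D\le D_0+2|V|$ in increasing order, and return the first lowering within the budget. ■

The next proof uses the familiar fact that circular-arc constraints become difference constraints once the total length is fixed; compare [1].

**Proposition 5.** *On cycles with integer lengths and integer $D$, DLP is solvable in time polynomial in $D$ and the input size. In particular, it is polynomial for unit lengths and integer $D$.*

**Proof.** Fix a shortest arc for each pair of vertices in an optimal solution. Bounding these arcs by $D$ gives a linear program in the positions $z_1,\dots,z_{|V|-1}$ and the total length $L$. Its right-hand sides are integers, and its coefficients are $0,\pm1$.

Outside the column of $L$, each row has at most one $1$ and at most one $-1$, so that part of the matrix is totally unimodular. Expanding along the column of $L$ bounds the absolute value of every subdeterminant by $|V|$. Hence some optimal solution has a common denominator $q\le|V|$. For each such $q$, multiply $l$ and $D$ by $2q$, apply Lemma 4, and scale back. For unit lengths, we may assume $D\le|V|$. ■

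**Proposition 6.** *On cycles with unit costs, DLP is solvable in polynomial time.*

**Proof.** Scale $l$ and $D$ to integers, and put $N=|V|$. We must maximize $y(E)$ subject to $0\le y\le l$ and $D_y\le D$. Every $y$ with $y(E)\le2D$ has $D_y\le D$. It thus suffices to find the largest $\theta>0$, if any, for which $y(E)=2D+\theta$ is attainable.

A *pattern* of odd order $m=2\mu+1$ is a set of $m$ edges, called *gaps*. Deleting them leaves $m$ paths, called *clusters*. A *window* consists of $\mu+1$ consecutive clusters and the gaps between them. Any two vertices lie in a common window.

Number the windows cyclically so that $A_{j-1}$, a gap $f_j$, and $A_j$ follow one another. Together they cover the cycle once, except for one cluster $C_j$, which is covered twice. As $\mu+1$ and $m$ are coprime, each window, gap, and cluster gets exactly one index modulo $m$. Every function $w$ on $E$ satisfies
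$$w(A_{j-1})+w(A_j)-w(E)=w(C_j)-w(f_j). \tag{11}$$

Call $y$, with $0\le y\le l$, *$(m,\theta)$-good* if some pattern of order $m$ has $y(A_j)\le(y(E)-\theta)/2$ for all $j$. When $y(E)=2D+\theta$, goodness implies $D_y\le D$.

Conversely, suppose that $y(E)=2D+\theta$ and $D_y\le D$. Then no two vertices are antipodal. The vertices and their antipodes form alternating maximal groups around the circle, say $m$ of each kind. The antipodal map advances the groups by $m$ places and exchanges the two kinds, so $m$ is odd. Take as gaps the edges containing antipodes. Every window is then shorter than half the circle, and therefore has length at most $D$. Thus $y$ is $(m,\theta)$-good.

Let $L_m(\theta)$ be the largest total length of an $(m,\theta)$-good function, or $-\infty$ if there is none. By (11), a good function is at least $\theta$ on each gap. The function equal to $\theta$ on these gaps and zero elsewhere is good too. By convexity, an $(m,\theta)$-good function of total length $2D+\theta$ exists exactly when
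$$m\theta\le2D+\theta\le L_m(\theta). \tag{12}$$
For fixed $m$, this condition is preserved when $\theta>0$ decreases. The largest such $\theta$ is the maximum of $y(E)-2D$ subject to $0\le y\le l$ and $y(A_j)\le D$, for some pattern. As in Proposition 5, its denominator is at most $N$. Binary search for each $m$ and each denominator therefore solves the problem, provided that we can compute $L_m(\theta)$ and a pattern attaining it.

Fix a pattern with all $l(f_j)\ge\theta$. For $x=l-y$, put $\delta_j=x(A_j)-x(E)/2$. For a path $A$, put $\lambda(A)=l(A)-(l(E)-\theta)/2$. Goodness for this pattern means that $\delta_j\ge\lambda(A_j)$ for all $j$. By (11), $\delta_{j-1}+\delta_j=x(C_j)-x(f_j)$, whence
$$x(E)\ge F(\delta):=\sum_j|\delta_{j-1}+\delta_j| .$$

We assert that the least possible $x(E)$ equals the minimum of $F$ subject only to $\delta_j\ge\lambda(A_j)$. Since $m$ is odd, $F$ is a norm. Choose a minimizer with $\sum_j\delta_j$ least. If $\delta_{j-1}+\delta_j>0$, both terms are at their lower bounds, for otherwise one could be decreased without increasing $F$. By (11),
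$$-l(f_j)\le\lambda(A_{j-1})+\lambda(A_j)=l(C_j)-l(f_j)+\theta\le l(C_j).$$
Hence $-l(f_j)\le\delta_{j-1}+\delta_j\le l(C_j)$ for all $j$. Remove the length $|\delta_{j-1}+\delta_j|$ from $C_j$ if this sum is positive, and from $f_j$ otherwise. As $m$ is odd, these sums determine $\delta$. The resulting lowering thus realizes $\delta$ at cost $F(\delta)$, proving the assertion.

The minimum of $F$ is also attained at a point determined by equations of the forms $\delta_j=\lambda(A_j)$ and $\delta_{j-1}+\delta_j=0$. So we may restrict each $\delta_j$ to the set
$$\Delta=\{0\}\cup\{\pm\lambda(A):A\text{ is a path of the cycle}\},$$
which has $O(N^2)$ elements.

It remains to optimize over the patterns. Number the edges by the integers, periodically with period $N$. Patterns of order $m$ are described by the sequences $(i_j)$ with $i_{j+2}>i_j+N$ and $i_{j+m}=i_j+(\mu+1)N$. Here $f_j$ has number $i_j$, the window $A_j$ lies strictly between the edges $i_j$ and $i_{j+1}$, and the gaps in cyclic order have numbers $i_{2j}-jN$.

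Use the states $(j,i_j,i_{j+1},\delta_j)$ with $i_j<i_{j+1}\le i_j+N$, $l(f_j)\ge\theta$, $\delta_j\in\Delta$, and $\delta_j\ge\lambda(A_j)$. A step from $j$ to $j+1$ requires $i_{j+2}>i_j+N$ and costs $|\delta_j+\delta_{j+1}|$. Guess the state at $j=0$, with $0\le i_0<N$. Periodicity fixes the state at $j=m$. The shortest of the resulting paths gives $l(E)-L_m(\theta)$ and a pattern attaining it, in polynomial time. For the best $\theta$, the linear program of that pattern gives an optimal lowering. ■

Propositions 2 and 4 are compatible because the optimal diameter need not be an integer; the same phenomenon occurs in [8]. Collecting Propositions 1–6, we obtain the main result.

**Theorem.** *The decision version of diameter lowering is NP-complete on cycles with two cost values and on unicyclic networks with unit costs. It is strongly NP-complete on unicyclic networks with unit lengths. On cycles, DLP is solvable in polynomial time for unit costs, and in pseudopolynomial time for integer lengths and integer $D$. On unicyclic networks, DLP\* has a fully polynomial approximation scheme.*

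## REFERENCES

[1] J.J. Bartholdi III, J.B. Orlin, and H.D. Ratliff, Cyclic scheduling via integer programs with circular ones, *Oper Res* 28 (1980), 1074–1085.

[2] A. Bernstein, K. Däubel, Y. Disser, M. Klimm, T. Mütze, and F. Smolny, Distance-preserving graph contractions, arXiv:1705.04544 (2017).

[3] V. Chepoi, H. Noltemeier, and Y. Vaxès, Upgrading trees under diameter and budget constraints, *Networks* 41 (2003), 24–35.

[4] K.U. Drangmeister, S.O. Krumke, M.V. Marathe, H. Noltemeier, and S.S. Ravi, Modifying edges of a network to obtain short subgraphs, *Theor Comput Sci* 203 (1998), 91–121.

[5] M.R. Garey and D.S. Johnson, *Computers and intractability: A guide to the theory of NP-completeness*, Freeman, San Francisco, 1979.

[6] K.T. Nguyen, The inverse 1-center problem on cycles with variable edge lengths, *Cent Eur J Oper Res*, doi:10.1007/s10100-017-0509-4.

[7] K.T. Nguyen and A. Chassein, Inverse eccentric vertex problem on networks, *Cent Eur J Oper Res*, doi:10.1007/s10100-014-0367-2.

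[8] D. Wojtczak, On strong NP-completeness of rational problems, arXiv:1802.09465 (2018).

[9] J.Z. Zhang, X.G. Yang, and M.C. Cai, A network improvement problem under different norms, *Comput Optim Appl* 27 (2004), 305–319.
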